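# Robust Estimation for Linear Models with Missing Responses and Covariates: Minimax Rates for Every Family of Missingness Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators for linear models with missing data usually reweight a check function, which requires complete cases. Least squares requires only that each pair of variables be observed together, but it loses the root-$n$ rate when the error variance is infinite. We determine what can be achieved when neither complete cases nor error moments are available. We assume a fixed number of covariates with nondegenerate covariance and $q\ge4$ moments, bounded slopes, errors independent of the covariates, and data missing at random with known propensity scores bounded away from zero. For every family of missingness patterns and every bound on the error tails, we find the minimax rate for the slopes. If some pair of variables is never observed together, the slopes are not identified. If a combinatorial condition called anchoring holds, they are estimable at the root-$n$ rate without any error moments. In all other designs the minimax rate is root-$n$ only when the tail bound implies a finite variance. For tail index $\alpha<2$ it is $n^{-(q-1)/(2q-\alpha)}$, or $(\log n)^{1-\alpha/2}n^{-1/2}$ if the covariates have exponential tails. Our estimators attain these rates without knowing the error tails, and for Student $t$ errors the slower rates persist even when the error distribution is known.

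**Keywords:** Characteristic function; heavy tails; minimax rate; missing at random; split questionnaire

## 1 Introduction

Incomplete records and heavy-tailed responses often occur in the same study. Mean regression with incomplete data is usually handled by imputation, inverse probability weighting or likelihood (Little & Rubin, 2002; Robins et al., 1994). Resistance to outliers has been sought by applying these devices to quantile regression (Wei et al., 2012; Chen et al., 2015). Tang et al. (2018) combined augmented weighting with the composite quantile regression of Zou & Yuan (2008), in a linear model whose errors are independent of the covariates and may have infinite variance. Only the response is missing in their work, and they left missing covariates as an open problem.

When covariates are missing too, there is an obstacle that reweighting does not remove. A check function of the residual involves all variables at once, so weighting it requires complete cases. Many studies have none. Split questionnaires omit items by design (Raghunathan & Grizzle, 1995; Graham et al., 2006), and merged databases record different variables for different subjects. The efficiency theory of Berrett (2024) allows general patterns, but it also starts from a complete sample.

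Least squares avoids this obstacle because covariances can be estimated one pair at a time (Glasser, 1964). That fact underlies the high-dimensional method of Loh & Wainwright (2012) and the minimax theory of Risebrow & Berrett (2026), both of which need a finite error variance. With tail index $\alpha\in(1,2)$, least squares converges at the rate $n^{-(1-1/\alpha)}$, and with Cauchy errors it is inconsistent. If the errors are merely centred with $\alpha$ moments, and need not share one distribution, that rate cannot be improved even with complete data (Sun et al., 2020).

Our aim is to determine which missingness patterns allow robust root-$n$ estimation in the model of Tang et al., and what the best rate is for the others. We answer both questions for fixed dimension, covariates with at least four moments, and known propensity scores bounded away from zero. The answer divides all designs into three classes by a condition that can be read off the list of patterns. One class consists of designs that are adequate for least squares under finite variance, but in which no estimator is uniformly root-$n$ consistent under Cauchy errors. It includes standard split questionnaires. We know of no earlier work that identifies this class or its rates.

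Our estimators use derivatives of the logarithm of a characteristic function. Such derivatives appear in source separation (Yeredor, 2000) and in errors-in-variables regression, where Ben-Moshe (2021) obtains a root-$n$ estimator under exponential moments. Chambers & Heathcote (1981) used characteristic functions for robust regression with complete data. The proofs also borrow the local inversion step of Wiener's lemma and Le Cam's two-point method (Tsybakov, 2009). The main new construction is a perturbation of the covariate distribution that, for any design in the slow class, disguises a change of slope as a few additional outliers.

The paper proceeds as follows. Section 2 defines the estimators and states the main results. Section 3 deals with tuning and computation. Section 4 classifies some common designs, and Section 5 concludes. The proofs are in the Supporting Information, which follows the references.

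## 2 Methodology

### 2.1 Preliminaries

Consider $n\ge3$ independent subjects from the model
$$y=x^T\beta^*+\varepsilon, \tag{2.1}$$
where $x=(x_1,\dots,x_d)^T$ and $\varepsilon$ is independent of $x$. The error includes the intercept, and its distribution $F$ is unknown. Write $V=x^T\beta^*$ and $\Sigma=\operatorname{cov}(x)$.

Give the response the index $0$ and put $W=(y,x_1,\dots,x_d)$. For each subject we see a random set $R\subseteq\{0,\dots,d\}$ and the subvector $W_R$. The possible values of $R$ are called *patterns*, and their collection $\mathcal P$ is the *design*. A set of variables is *observable* if some pattern contains it. We use the following assumptions.

**A1.** $\Pr(R=P\mid W)=p_P(W_P)$ for $P\in\mathcal P$. The functions $p_P$ are known, and $p_P\ge p_0>0$ for every maximal pattern $P$.

**A2.** $\beta^*\in\mathcal B=[-1,1]^d$ and $\Sigma\succeq I$. In addition, either (a) $E|x_j|^q\le M^q$ for all $j$ and a given $q\ge4$, or (b) $E\exp(|x_j|/M)\le2$ for all $j$.

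**A3.** $\Pr(|\varepsilon|\le M)\ge3/4$.

Assumption A1 allows nonmonotone missingness at random, including missingness of covariates that depends on the response. Assumption A3 only fixes a scale, and every distribution satisfies it for some $M$. Unless stated otherwise, the constants $c$ and $C$, and those implied by $\asymp$, depend only on $d,q,M$ and $p_0$.

**DEFINITION 1.** Covariate $j$ is *anchored* if at least one of the following holds.

- (I) The set $\{0,j,k\}$ is observable for every $k\in\{1,\dots,d\}$.
- (II) There are two patterns, possibly equal, that both contain $j$ and whose union is $\{0,\dots,d\}$.

If every covariate is anchored, then every pair of variables is observable.

We measure the error tails by
$$w_F(K)=\max\{1,\ E\min(\varepsilon^2,K^2)\},\qquad K\ge1.$$
This function is continuous and nondecreasing, with $w_F(1)=1$ and $w_F(\lambda K)\le\lambda^2w_F(K)$ for $\lambda\ge1$. Under A2(a), let $K_n$ solve $K^{2q-2}w_F(K)=n$. Under A2(b), let $K_n=\log n$. In both cases define
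$$r_n(F)=\{w_F(K_n)/n\}^{1/2}. \tag{2.2}$$
Under A2(a) we also have $r_n(F)=K_n^{1-q}$.

For each observable set, fix a maximal pattern $P$ containing it. For a function $U$ of the variables in that set, put
$$\hat EU=\frac1n\sum_{i=1}^n\frac{\mathbf 1(R_i=P)}{p_P(W_{i,P})}\,U_i .$$
By A1 this estimator is unbiased, and
$$E|\hat EU-EU|^2\le C\,E|U|^2/n. \tag{2.3}$$

### 2.2 Tilted estimating functions

Let $\mathrm i=\sqrt{-1}$. For real random variables $h$ and $Z$, define a tilted mean and its estimator by
$$\langle h\rangle_Z=\frac{E(he^{\mathrm iZ})}{Ee^{\mathrm iZ}},\qquad 
\widehat{\langle h\rangle}_Z=\hat E(he^{\mathrm iZ})\,\iota(\hat Ee^{\mathrm iZ}).$$
Both averages use the same pattern. The function $\iota(z)=\bar z/\max(|z|^2,1/9)$ is a bounded version of $1/z$.

If $h$ depends on $x$ only, then $\langle h\rangle_{ty}=\langle h\rangle_{tV}$ for small $t$, because the characteristic function of $\varepsilon$ cancels. Tilted means are therefore free of $F$, and the response enters them only through bounded functions.

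Let $t_0>0$ be the constant in Lemma 1 of the Supporting Information, which depends only on $d$ and $M$. If covariate $j$ satisfies (I), set
$$\Psi_j(b)=\frac{\operatorname{Im}\langle x_j\rangle_{t_0y}}{t_0}-\sum_{k=1}^db_k\int_0^1\operatorname{Re}\big\{\langle x_jx_k\rangle_{st_0y}-\langle x_j\rangle_{st_0y}\langle x_k\rangle_{st_0y}\big\}\,ds. \tag{2.4}$$

If it satisfies only (II), one of the two patterns contains the response. Let $S$ be the set of covariates in that pattern, so that the other pattern contains $A=\{1,\dots,d\}\setminus S$. Writing $b_S$ for $b$ with its coordinates outside $S$ replaced by zero, set
$$\Psi_j(b)=t_0^{-1}\operatorname{Im}\big\{\langle x_j\rangle_{t_0(y-x^Tb_S)}-\langle x_j\rangle_{t_0x^Tb_A}\big\}. \tag{2.5}$$
Each tilted mean in (2.4) and (2.5) involves an observable set of variables.

**PROPOSITION 1.** *Suppose that A2 and A3 hold and every covariate is anchored. Then $\Psi(b)=J(b)(\beta^*-b)$ on $\mathcal B$, where the matrix $J(b)$ is continuous in $b$ and $\|J(b)-\Sigma\|_{\rm op}\le1/2$. In particular, $\|\Psi(b)\|\ge\|b-\beta^*\|/2$.*

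Let $\hat\Psi$ be obtained by estimating each tilted mean. The *anchored estimator* is
$$\hat\beta^{\rm A}=\arg\min_{b\in\mathcal B}\|\hat\Psi(b)\|.$$

### 2.3 Estimation from pairs

Now suppose only that all pairs are observable. We estimate $\Sigma$ by $\hat\Sigma_{jk}=\hat E(x_jx_k)-\hat Ex_j\,\hat Ex_k$. It remains to estimate $\theta=\Sigma\beta^*$.

The derivative of $t\mapsto\langle x_j\rangle_{ty}$ at zero is $\mathrm i\theta_j$. The numerator and denominator of this ratio need not be differentiable, but the ratio is as smooth as the covariate moments allow. We therefore differentiate it numerically.

Let $\tau_N$ be the Taylor polynomial of order $N\ge1$ of the arcsine at zero. Define a Laurent polynomial $\Lambda_N(Z)=\sum_{|k|\le N}c_kZ^k$ by
$$\Lambda_N(e^{\mathrm is})=\mathrm i\,\tau_N(\sin s).$$
The $c_k$ are real and $c_{-k}=-c_k$. The arcsine series has nonnegative coefficients with sum $\pi/2$, and $\tau_N(\sin s)=s+O(s^{N+1})$. Hence
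$$\sum_k|c_k|\le\frac\pi2,\qquad |\tau_N(\sin s)|\le\min\Big(|s|,\frac\pi2\Big),\qquad \sum_kc_kk^m=\mathbf 1(m=1)\quad(0\le m\le N). \tag{2.6}$$
Thus the operator $\mathcal D_ag=(\mathrm ia)^{-1}\sum_kc_kg(ka)$ returns $g'(0)/\mathrm i$ whenever $g$ is a polynomial of degree at most $N$.

Large values of $x_j$ need a smaller step $a$. Put $h_{j0}=x_j\mathbf 1(|x_j|\le1)$ and $h_{jl}=x_j\mathbf 1(4^{l-1}<|x_j|\le4^l)$ for $l\ge1$. For $K\ge1$ let $a_l=t_0/(2^lNK)$, and define
$$\hat\theta_j(N,K)=\sum_{l\ge0}\mathcal D_{a_l}\big\{t\mapsto\widehat{\langle h_{jl}\rangle}_{ty}\big\}. \tag{2.7}$$
This sum is real and has finitely many nonzero terms. With $N$ and $K$ chosen as in Section 3.1, the *pairwise estimator* is
$$\hat\beta^{\rm P}=\arg\min_{b\in\mathcal B}\|\hat\theta(N,K)-\hat\Sigma b\|.$$

### 2.4 Asymptotic properties

Fix the propensity scores and one version of A2. For $F$ satisfying A3, define
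$$\mathcal R_n(F)=\inf_{\tilde\beta}\ \sup\ E\|\tilde\beta-\beta^*\|.$$
The infimum is over all estimators. The supremum is over all models satisfying A2 and A3 whose error distribution $F'$ has tails no heavier than those of $F$, in the sense that $w_{F'}\le w_F$.

**THEOREM 1** (Classification of designs). *Suppose that A1 holds and $M\ge M_0$, where $M_0$ depends only on $d$ and $q$. The following hold for every $F$ satisfying A3, with constants that do not depend on $F$ or $n$.*

- *(i) If some pair of variables is not observable, then $\beta^*$ is not identified in this class and $\mathcal R_n(F)\asymp1$.*
- *(ii) If every covariate is anchored, then $\mathcal R_n(F)\asymp n^{-1/2}$.*
- *(iii) If all pairs are observable but some covariate is not anchored, then $\mathcal R_n(F)\asymp r_n(F)$.*

**COROLLARY 1.** *In case (iii) of Theorem 1, $\mathcal R_n(F)=O(n^{-1/2})$ if and only if $F$ has finite variance. If $\Pr(|\varepsilon|>K)$ is of exact order $K^{-\alpha}$ as $K\to\infty$, then $\mathcal R_n(F)$ has the following order as $n\to\infty$.*

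| Covariates | $0<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| $q$ moments | $n^{-(q-1)/(2q-\alpha)}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| Exponential tails | $(\log n)^{1-\alpha/2}n^{-1/2}$ | $(\log\log n/n)^{1/2}$ | $n^{-1/2}$ |

For Cauchy errors and $q=4$ the rate is $n^{-3/7}$. The distinction between (ii) and (iii) also matters when the variance is finite. If rare outliers make $\sigma^2=E\varepsilon^2$ large, the minimax risk for large $n$ is of order $\sigma n^{-1/2}$ in case (iii), and of order $n^{-1/2}$ in case (ii).

The next two theorems give the upper bounds.

**THEOREM 2.** *Suppose that A1–A3 hold and every covariate is anchored. Then $E\|\hat\beta^{\rm A}-\beta^*\|\le Cn^{-1/2}$. If $\beta^*$ is interior to $\mathcal B$, then*
$$\sqrt n(\hat\beta^{\rm A}-\beta^*)\xrightarrow{\mathcal L}\mathcal N\big(0,\ J(\beta^*)^{-1}\Omega J(\beta^*)^{-T}\big),$$
*where $\Omega$ is the covariance of the normal limit of $\sqrt n\,\hat\Psi(\beta^*)$.*

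**THEOREM 3** (Adaptation). *Suppose that A1–A3 hold and all pairs are observable. Then $E\|\hat\beta^{\rm P}-\beta^*\|\le Cr_n(F)$, where $F$ is the true error distribution.*

The estimator $\hat\beta^{\rm P}$ uses $M$ and the covariate moment assumption, but nothing else about $F$. For the usual heavy-tailed distributions, knowing $F$ would not improve its rate.

**THEOREM 4.** *In case (iii) of Theorem 1, suppose that $F$ has a density $f$ for which $(1+|u|)^{1+\alpha}f(u)$ is bounded away from zero and infinity, for some $\alpha>0$. Then the lower bound holds, with a constant depending on $F$, even if the error distribution is known to equal $F$.*

This covers all Student $t$ distributions. The lower bounds in Theorems 1(iii) and 4 apply to the coefficient of each unanchored covariate separately.

**REMARK 1.** The risk bounds in Theorems 2 and 3 also allow estimated propensity scores. Suppose that $\hat p_P\ge p_0$ is computed from an independent sample and that $E\{\hat p_P(W_P)-p_P(W_P)\}^2\le C/n$. Given that sample, the bias of $\hat EU$ is at most $\|U\|_2\|\hat p_P-p_P\|_2/p_0$, where $\|\cdot\|_2$ is the $L^2$ norm. Hence (2.3) and its uniform version in Section S.2 remain valid, and the proofs of the risk bounds use only these and linearity. In particular, sample splitting covers data missing completely at random with unknown pattern probabilities.

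## 3 Computational issues

### 3.1 Selection of the tuning parameters

Under A2(b), take $N=3\lceil\log n\rceil$ and $K=1$. Under A2(a), take $N=\lceil q\rceil$ and $K=\hat K$, where $\hat K$ is the smallest $K\in\{1,2,4,\dots\}$ satisfying
$$K^{2q-2}\hat w(K)\ge n,\qquad \hat w(K)=1+\hat E\min(y^2,K^2). \tag{3.1}$$
This rule balances a bias of order $K^{1-q}$, which comes from the covariate tails, against a standard error of order $\{w_F(K)/n\}^{1/2}$, which comes from the error tails.

### 3.2 An iterative algorithm

Computing $\hat\beta^{\rm P}$ is a least squares problem on a box. The same is true of $\hat\beta^{\rm A}$ when all covariates satisfy (I).

When (2.5) is used the objective may be nonconvex, but the root-$n$ rate does not require global minimization. Start anywhere in $\mathcal B$, and let $b^{(s+1)}$ be the Euclidean projection onto $\mathcal B$ of $b^{(s)}+\hat\Sigma^{-1}\hat\Psi(b^{(s)})$. By Proposition 1,
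$$b+\hat\Sigma^{-1}\hat\Psi(b)-\beta^*=\hat\Sigma^{-1}\big[\{J(b)-\hat\Sigma\}(\beta^*-b)+\hat\Psi(b)-\Psi(b)\big].$$
On the event $\|\hat\Sigma-\Sigma\|_{\rm op}\le1/8$, whose probability tends to one, it follows that
$$\|b^{(s+1)}-\beta^*\|\le\tfrac57\|b^{(s)}-\beta^*\|+\tfrac87\sup_{\mathcal B}\|\hat\Psi-\Psi\|.$$
The supremum is $O_p(n^{-1/2})$ by Section S.2, so $O(\log n)$ iterations suffice.

## 4 Examples

The conclusions below hold under the assumptions of Theorem 1.

*Only one kind of variable is missing.* If complete cases occur, as in Tang et al. (2018), every covariate is anchored. If the response is always observed and all pairs are observable, every covariate satisfies (I). Case (iii) therefore requires that both responses and covariates be missing.

*A sample with all covariates.* Suppose that one pattern contains all the covariates and that each pair $\{0,j\}$ is observable. Then (II) holds for every $j$. Root-$n$ estimation is possible even if no subject reports the response together with two covariates.

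*Split questionnaires.* Divide the variables into $m$ blocks, each containing a covariate, with the response in the first block. Each subject answers two blocks, and every pair of blocks is used.

For $m=3$, which is the three-form design, the two forms containing a given block cover all variables. Case (ii) applies. For $m\ge4$, take covariate $j$ in the second block. It is never seen together with the response and a covariate from the third block, and two forms containing it cover at most three blocks. Case (iii) applies. Recording the response for every subject restores case (ii).

*Number of variables per subject.* For $d\ge3$, patterns of size two can identify $\beta^*$, but they anchor no covariate. Patterns of size three can anchor all covariates. Thus root-$n$ estimation needs two variables per subject under finite variance, and three under infinite variance.

## 5 Conclusions

Under A1–A3, the effect of heavy-tailed errors on the minimax rate is determined by the list of patterns. Anchored designs keep the root-$n$ rate for every error distribution. In all other identifying designs the rate is (2.2), and it can be attained without knowing the error tails. Because anchoring can be checked before any data are collected, it gives a criterion for planning studies with skewed or outlier-prone outcomes.

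The results concern rates, and we do not claim that the covariance in Theorem 2 attains the semiparametric efficiency bound. We have not treated growing dimension, propensity scores that approach zero or are nonparametrically unknown, or the exact rate for bounded covariates. The estimators rely on independence between errors and covariates, and their numerical performance has not been studied here.

## Supporting Information

We write $w=w_F$. For a finite signed measure $\chi$, let $|\chi|$ be its variation measure, $\|\chi\|$ its total variation, and $\mathcal F\chi(u)=\int e^{\mathrm iu^Tz}\chi(dz)$ its Fourier transform. The point mass at $z$ is $\delta_z$. Both versions of A2 bound the fourth moments of $x_j$ and $V$.

### S.1 Two lemmas

For $u\in\mathbb R^d$ put
$$g(u)=\langle x\rangle_{u^Tx},\qquad \Gamma(u)=\langle xx^T\rangle_{u^Tx}-g(u)g(u)^T.$$
Wherever $Ee^{\mathrm iu^Tx}\ne0$, the Jacobian of $g$ is $\mathrm i\Gamma(u)$. Also $\Gamma(0)=\Sigma$. Let $\phi(t)=Ee^{\mathrm ity}$.

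**LEMMA 1.** *There is $t_0\in(0,1]$, depending only on $d$ and $M$, such that the following hold under A2 and A3.*

*(a) If $\|u\|_\infty\le2t_0$, then $|Ee^{\mathrm iu^Tx}|\ge0.9$ and $|\Gamma_{jk}(u)-\Sigma_{jk}|\le1/(2d)$ for all $j,k$. If $|t|\le t_0$, then $|Ee^{\mathrm it\varepsilon}|\ge0.4$.*

*(b) There is a signed measure $\varrho$ with $\mathcal F\varrho=1/\phi$ on $[-t_0,t_0]$, $\|\varrho\|\le4$, and*
$$\int\min(|u|,L)\,|\varrho|(du)\le Cw(L)^{1/2}\quad\text{for all }L\ge1.$$

*(c) Under A2(b), $Ee^{2t_0|V|}\le3/2$.*

*Proof.* The claims about $x$ in (a) follow from $|e^{\mathrm iu^Tx}-1|\le\|u\|_\infty\sum_j|x_j|$ and the bound on third moments. For $M|t|\le\pi/2$, A3 gives $E\cos(t\varepsilon)\ge\frac34\cos(Mt)-\frac14$, which proves the rest of (a). Part (c) follows from $Ee^{|V|/(dM)}\le2$ and Jensen's inequality.

For (b), choose $M_1=M_1(d,M)$ with $\Pr(|y|>M_1)\le1/3$. Fix a real Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$, and put $\kappa_0(u)=t_0\kappa(t_0u)$. The measure
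$$\chi=E\{(\delta_0-\delta_y)\mathbf 1(|y|>M_1)\}+\kappa_0*E\{(\delta_0-\delta_y)\mathbf 1(|y|\le M_1)\}$$
has transform $1-\phi$ on $[-t_0,t_0]$. For small $t_0$,
$$\|\chi\|\le\tfrac23+M_1t_0\int|\kappa'|\le\tfrac34 .$$
Moreover,
$$\int\min(|u|,L)\,d|\chi|\le E\min(|y|,L)+C\le Cw(L)^{1/2}.$$
Take $\varrho=\sum_{k\ge0}\chi^{*k}$. The function $\min(|u|,L)$ is subadditive, so its integral against $|\chi^{*k}|$ is at most $Ck(3/4)^{k-1}w(L)^{1/2}$. Summing over $k$ proves (b). ∎

By (a) and independence, every tilted mean used in Section 2 has a denominator of modulus at least $0.36$.

**LEMMA 2.** *Let $h\in L^2$ and $Z$ be functions of an observable set, with $|Ee^{\mathrm iZ}|\ge0.36$. Put $\Delta_h=(\hat E-E)(he^{\mathrm iZ})$, and define $\Delta_1$ in the same way with $h=1$. Then*
$$|\widehat{\langle h\rangle}_Z-\langle h\rangle_Z|\le C(|\Delta_h|+\|h\|_2|\Delta_1|) \tag{S.1}$$
*and*
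$$\widehat{\langle h\rangle}_Z-\langle h\rangle_Z=\hat E\Big\{\frac{(h-\langle h\rangle_Z)e^{\mathrm iZ}}{Ee^{\mathrm iZ}}\Big\}+\mathrm{Rem}, \tag{S.2}$$
*where $|\mathrm{Rem}|\le C(|\Delta_h||\Delta_1|+\|h\|_2|\Delta_1|^2)$. In particular, $E|\mathrm{Rem}|\le C\|h\|_2/n$.*

*Proof.* Put $z_0=Ee^{\mathrm iZ}$. The left side of (S.2) equals
$$\Delta_h\,\iota(z_0+\Delta_1)+E(he^{\mathrm iZ})\{\iota(z_0+\Delta_1)-1/z_0\}.$$
The first term on the right of (S.2) equals $\Delta_h/z_0-E(he^{\mathrm iZ})\Delta_1/z_0^2$. The function $\iota$ is bounded and Lipschitz, and it equals $1/z$ within distance $0.02$ of $z_0$. Hence $|\iota(z_0+\Delta)-1/z_0+\Delta/z_0^2|\le C|\Delta|^2$ for all $\Delta$. This gives both pointwise bounds, and (2.3) gives the last claim. ∎

### S.2 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* In (2.4), independence turns the first term into $t_0^{-1}\operatorname{Im}g_j(t_0\beta^*)$ and the expression in braces into $\Gamma_{jk}(st_0\beta^*)$. Since $g_j(0)$ is real, integrating the Jacobian of $g$ gives
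$$\Psi_j(b)=\int_0^1\operatorname{Re}\Gamma_{j\cdot}(st_0\beta^*)\,ds\ (\beta^*-b).$$
In (2.5) the two tilted means are $g_j\{t_0(\beta^*-b_S)\}$ and $g_j(t_0b_A)$. Their arguments differ by $t_0(\beta^*-b)$, so
$$\Psi_j(b)=\int_0^1\operatorname{Re}\Gamma_{j\cdot}\{t_0b_A+st_0(\beta^*-b)\}\,ds\ (\beta^*-b).$$
These integrals define the rows of $J(b)$. Both paths lie in $\|u\|_\infty\le2t_0$. By Lemma 1(a), the entries of $J(b)-\Sigma$ are at most $1/(2d)$ in absolute value. The claims follow because $\Sigma\succeq I$. ∎

*Proof of Theorem 2.* Let $\Delta=\sup_{\mathcal B}\|\hat\Psi-\Psi\|$. Since $\Psi(\beta^*)=0$,
$$\|\hat\beta^{\rm A}-\beta^*\|\le2\|\Psi(\hat\beta^{\rm A})\|\le2\{\|\hat\Psi(\beta^*)\|+\Delta\}\le4\Delta .$$
We show that $E\Delta\le Cn^{-1/2}$.

Consider a row of the form (2.4). By (S.1) and (2.3), each estimated tilted mean has $L^2$ error at most $Cn^{-1/2}$, uniformly in $s$. Each product therefore has $L^1$ error at most $Cn^{-1/2}$. Integration over $s$ gives the same bound for the coefficients of the affine function $\hat\Psi_j-\Psi_j$.

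For a row of the form (2.5) we use the following result (van der Vaart, 1998, Theorem 19.5, Example 19.7 and Corollary 19.35). Suppose that functions $f_b$, $b\in\mathcal B$, satisfy $|f_b|\le\bar f$ and $|f_b-f_{b'}|\le\bar f\|b-b'\|$, with $\bar f\in L^2$. Then they form a Donsker class, and the expected supremum of their centred sample means is at most $C\|\bar f\|_2n^{-1/2}$. The real and imaginary parts of the summands in $\Delta_{x_j}$ and $\Delta_1$ satisfy these conditions with $\bar f=C(1+\|x\|^2)$. Together with (S.1), this proves $E\Delta\le Cn^{-1/2}$.

For the limit law, apply (S.2) to each tilted mean at $b=\beta^*$ and expand the products. The remainders have $L^1$ norm $O(1/n)$, uniformly in $s$. Thus $\hat\Psi(\beta^*)$ is an average of i.i.d. centred square-integrable vectors plus $O_p(1/n)$, and $\sqrt n\,\hat\Psi(\beta^*)$ has a centred normal limit.

Next, for any random $b\in\mathcal B$ with $b-\beta^*=O_p(n^{-1/2})$,
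$$\hat\Psi(b)=\hat\Psi(\beta^*)-J(\beta^*)(b-\beta^*)+o_p(n^{-1/2}).$$
For rows (2.4) this holds because $\hat\Psi_j-\Psi_j$ has slope $O_p(n^{-1/2})$. For rows (2.5) it follows from (S.2), the asymptotic equicontinuity of Donsker classes, and the continuity of $J$.

The point $b=\beta^*+J(\beta^*)^{-1}\hat\Psi(\beta^*)$ lies in $\mathcal B$ with probability tending to one. Substituting it shows that $\min_{\mathcal B}\|\hat\Psi\|=o_p(n^{-1/2})$. Substituting $b=\hat\beta^{\rm A}$ then gives
$$\hat\beta^{\rm A}-\beta^*=J(\beta^*)^{-1}\hat\Psi(\beta^*)+o_p(n^{-1/2}).\qquad∎$$

### S.3 Proof of Theorem 3

Fix $j$ and, for now, nonrandom $N$ and $K$. Write $h_l=h_{jl}$ and $L=NK$, and put
$$m_l(t)=\langle h_l\rangle_{ty}=\langle h_l\rangle_{tV}.$$
Then $m_l'(0)=\mathrm i\operatorname{cov}(h_l,V)$, so $\theta_j=\sum_lm_l'(0)/\mathrm i$. The fourth moment bound gives $\|h_l\|_2\le C4^{-l}$, and hence
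$$\sum_l2^l\|h_l\|_2\le C. \tag{S.3}$$
The operator $\mathcal D_{a_l}$ evaluates its argument only at points with $|t|\le t_0/(2^lK)$.

*Step 1: bias.* Under A2(a), let $N=\lceil q\rceil$. The function $E(h_le^{\mathrm itV})$ and its first $N-1$ derivatives are bounded by $C4^l$. The last of these derivatives is Hölder with exponent $q-N+1$ and constant $C4^l$. The function $Ee^{\mathrm itV}$ has the same properties with constant $C$, and its modulus is at least $0.9$ on $[-t_0,t_0]$.

On that interval, $m_l$ therefore differs from its Taylor polynomial of order $N-1$ by at most $C4^l|t|^q$. By (2.6) and $q\ge4$,
$$\Big|\sum_l\mathcal D_{a_l}m_l-\theta_j\Big|\le C\sum_l4^l(2^lK)^{1-q}\le CK^{1-q}. \tag{S.4}$$

Under A2(b), Lemma 1(c) shows that $\langle h_l\rangle_{tV}$ extends analytically to the complex disc $|t|<2t_0$, where its modulus is at most $3\cdot4^l$. By Cauchy's estimates, its Taylor remainder of order $N$ is at most $C4^l2^{-(l+1)(N+1)}$ for $|t|\le t_02^{-l}$. For $K=1$ and $N\ge3$ this gives
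$$\Big|\sum_l\mathcal D_{a_l}m_l-\theta_j\Big|\le CN\sum_l8^l2^{-(l+1)(N+1)}\le CN2^{-N}. \tag{S.5}$$

*Step 2: stochastic error.* Put $U_l(t)=\{h_l-m_l(t)\}e^{\mathrm ity}/\phi(t)$, which has mean zero. By (S.2), (2.6) and (S.3),
$$\hat\theta_j-\sum_l\mathcal D_{a_l}m_l=\hat E\Big(\sum_l\mathcal D_{a_l}U_l\Big)+\mathrm{Rem},\qquad E|\mathrm{Rem}|\le C\sum_l\frac{\|h_l\|_2}{a_ln}\le\frac{CL}n .$$
Applied to $t\mapsto e^{\mathrm itu}$, the operator $\mathcal D_{a_l}$ gives
$$\psi_l(u)=a_l^{-1}\tau_N(\sin a_lu),\qquad |\psi_l(u)|\le C\min(|u|,2^lL),$$
where $C$ does not depend on $N$. Let $E'$ integrate over an independent copy $(h_l',y')$ of $(h_l,y)$. Lemma 1(b) yields
$$\mathcal D_{a_l}U_l=h_l\int\psi_l(y+u)\,\varrho(du)-\int E'\{h_l'\,\psi_l(y+y'+u)\}\,\varrho^{*2}(du).$$
With $\zeta=\min(|\varepsilon|,L)$, we have $\min(|y|,2^lL)\le|V|+2^l\zeta$. Subadditivity and Lemma 1(b) now give $|\mathcal D_{a_l}U_l|\le C(B_l+EB_l)$, where
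$$B_l=(|h_l|+E|h_l|)\big[\,|V|+2^l\{\zeta+w(L)^{1/2}\}\big].$$
Here $\sum_l|h_l|=|x_j|$, the variable $\zeta$ is independent of $x$, and $\|\zeta\|_2\le w(L)^{1/2}$. Therefore
$$\Big\|\sum_lB_l\Big\|_2\le\|x_jV\|_2+E|x_j|\,\|V\|_2+4w(L)^{1/2}\sum_l2^l\|h_l\|_2\le Cw(L)^{1/2}.$$
This also justifies the summations above. By (2.3),
$$E\Big|\hat\theta_j-\sum_l\mathcal D_{a_l}m_l\Big|\le C\Big[\Big\{\frac{w(NK)}n\Big\}^{1/2}+\frac{NK}n\Big]. \tag{S.6}$$

*Step 3: tuning.* The definition of $\hat\beta^{\rm P}$ and $\Sigma\succeq I$ imply
$$\|\hat\beta^{\rm P}-\beta^*\|\le\|\theta-\Sigma\hat\beta^{\rm P}\|\le2\big(\|\hat\theta-\theta\|+\sqrt d\,\|\hat\Sigma-\Sigma\|_{\rm op}\big).$$
By (2.3), $E\|\hat\Sigma-\Sigma\|_{\rm op}\le Cn^{-1/2}\le Cr_n(F)$. Under A2(b) the theorem now follows from (S.5) and (S.6).

Under A2(a), put $\bar w(K)=1+E\min(y^2,K^2)$. Since $EV^2\le C$, we have $\bar w\asymp w$. Let $K_*$ be the smallest power of two, starting from one, with $K^{2q-2}\bar w(K)\ge n$. Multiplying $K$ by $\lambda\ge1$ multiplies both $K^{2q-2}w(K)$ and $K^{2q-2}\bar w(K)$ by at least $\lambda^6$. It follows that $K_*\asymp K_n$. Note also that $K_n\le n^{1/6}$.

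Suppose that $\hat w/\bar w\in[1/2,2]$ at $2K_*$, and also at $K_*/4$ when $K_*\ge4$. The left side of the inequality in (3.1) is increasing in $K$, so $\hat K\in\{K_*/2,K_*,2K_*\}$. By (2.3), $E\{\hat w(K)-\bar w(K)\}^2\le CK^2\bar w(K)/n$. The supposition thus fails with probability at most
$$CK_n^2/n\le Cn^{-2/3}\le Cr_n(F),$$
and the loss is bounded on that event. Otherwise $\|\hat\theta-\theta\|$ is at most the sum of its values at no more than three nonrandom choices $K\asymp K_n$. By (S.4) and (S.6), each has expectation at most $Cr_n(F)$. ∎

### S.4 A perturbation for unanchored designs

Let $\mathsf H^2(G,G')=\int(\sqrt{dG}-\sqrt{dG'})^2$ for finite positive measures. For a distribution $\mathbb P$ of $W$, let $\mathbb P_P$ be the marginal distribution of $W_P$.

**LEMMA 3.** *Suppose that all pairs are observable and covariate $1$ is not anchored. There is an integer $1\le N\le d2^d$, depending only on the design, with the following property.*

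*Let $K\ge1$ and $B\ge1$. Let $\xi$ be independent of $\varepsilon\sim F$, with $|\xi|\le K$ and $v=E\xi^2>0$. Suppose that, as measures,*
$$\mathcal L(k\xi+\varepsilon)\le BF\quad\text{for all integers }|k|\le N. \tag{S.7}$$
*Then for each $\eta\in(0,1]$ there are distributions $\mathbb P^+$ and $\mathbb P^-$ obeying (2.1), with error distribution $F$, slopes $(\pm\eta,1,\dots,1)$ and $\Sigma\succeq I$, such that*
$$E|x_j|^q\le C(1+\eta K^{q-1}),\qquad Ee^{|x_j|}\le C(1+\eta e^{CK}), \tag{S.8}$$
$$\sum_{P\in\mathcal P}\mathsf H^2(\mathbb P^+_P,\mathbb P^-_P)\le C(\eta^3+B\eta^2/v). \tag{S.9}$$
*Here $C$ depends only on $d$ and $q$.*

*Proof.* The perturbation is built in Steps 1–3 and analysed in Step 4.

*Step 1: a polynomial determined by the design.* Condition (I) fails and $\{0,1\}$ is observable. After relabelling, we may therefore assume that $\{0,1,2\}$ is not observable. Put $\mathcal I=\{2,\dots,d\}$ and $z=(x_l)_{l\in\mathcal I}$, and define
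$$\mathcal A=\{P\cap\mathcal I:\ P\in\mathcal P,\ 1\in P,\ 0\notin P\},\qquad \mathcal S=\{P\cap\mathcal I:\ P\in\mathcal P,\ \{0,1\}\subseteq P\}.$$
Both families are nonempty because $\{1,2\}$ and $\{0,1\}$ are observable. Since (II) also fails,
$$2\notin S\quad\text{and}\quad A\cup S\ne\mathcal I\qquad\text{for all }A\in\mathcal A,\ S\in\mathcal S. \tag{S.10}$$
Let $N=\sum_{A\in\mathcal A}|\mathcal I\setminus A|$ and
$$\Xi(Z_2,\dots,Z_d)=(Z_2-1)\prod_{A\in\mathcal A}\Big\{(Z_2-1)^{|\mathcal I\setminus A|}-\prod_{l\in\mathcal I\setminus A}(Z_2-Z_l)\Big\}.$$
This polynomial is homogeneous of degree $N+1\ge2$ in the variables $Z_l-1$. It has two further properties.

- If $A\in\mathcal A$ and $Z_l=1$ for all $l\notin A$, then the factor indexed by $A$ vanishes, so $\Xi=0$.
- If $S\in\mathcal S$ and $Z_l=Z$ for all $l\notin S$, then $Z_2=Z$ and each inner product contains a zero factor, by (S.10). Hence $\Xi=(Z-1)^{N+1}$.

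*Step 2: a signed measure.* Since $\Lambda_N(e^{\mathrm is})=\mathrm is+O(s^{N+1})$, there is a real Laurent polynomial $Q$ with
$$\tfrac12\Lambda_N(Z^2)-\Lambda_N(Z)=Q(Z)(Z-1)^{N+1}.$$
For $a\ne0$, let $\lambda_a$ be the finitely supported real measure on $\mathbb R^{\mathcal I}$ with
$$\mathcal F\lambda_a(u)=a^{-1}Q(e^{\mathrm iau_2})\,\Xi(e^{\mathrm iau_2},\dots,e^{\mathrm iau_d}).$$
It has zero mass and zero first moments. Its total variation is at most $C/|a|$, and it is supported in $\|z\|\le C|a|$.

Let $\gamma$ be the standard normal distribution on $\mathbb R^{\mathcal I}$, and let $e_l$ be the coordinate vectors. For $|a|\le1$, the measure $a\lambda_a$ is a bounded linear combination of bounded translates of second differences $(\delta_{ae_l}-\delta_0)*(\delta_{ae_{l'}}-\delta_0)$. Since the normal density is smooth,
$$\int e^{\|z\|}\,d|\gamma*\lambda_a|\le C|a|\qquad(|a|\le1).$$
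Define $\nu_s=\sum_{m\ge1}\gamma*\lambda_{s/2^m}$ for $s\ne0$, put $\nu_0=0$, and let
$$\nu=v^{-1}E(\xi^2\nu_\xi).$$
Summing the geometric series separately over $|a|\le1$ and $1<|a|\le K$ gives
$$\|\nu\|\le C,\qquad\int\|z\|^q\,d|\nu|\le CK^{q-1},\qquad\int e^{\|z\|}\,d|\nu|\le Ce^{CK}. \tag{S.11}$$
The measure $\nu$ has zero mass and zero first moments. By the first property of $\Xi$, its marginal on each $A\in\mathcal A$ is zero.

Now take $u=t\mathbf 1+u'$ with $u'$ supported on some $S\in\mathcal S$. Put $D_a(t)=a^{-1}\Lambda_N(e^{\mathrm iat})$. By the second property of $\Xi$,
$$\mathcal F\lambda_a(u)=D_{2a}(t)-D_a(t).$$
The series for $\mathcal F\nu_s(u)$ telescopes, and $D_a(t)\to\mathrm it$ as $a\to0$. Thus $\mathcal F\nu_s(u)=\mathcal F\gamma(u)\{D_s(t)-\mathrm it\}$. Averaging gives
$$\mathcal F\nu(u)=\mathcal F\gamma(u)\{\mathcal F\mu(t)-\mathrm it\},\qquad \mu=v^{-1}\sum_{|k|\le N}c_kE(\xi\,\delta_{k\xi}). \tag{S.12}$$

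*Step 3: the two models.* For $s=\pm1$ define the probability measure
$$G_s=\frac{\gamma*(\gamma+\eta|\nu|+s\eta\nu)}{1+\eta\|\nu\|}.$$
Under $\mathbb P^+$, let $x_1=\pm1$ with equal probabilities, let $z\sim G_s$ given $x_1=s$, and let
$$y=\eta x_1+\mathbf 1^Tz+\varepsilon$$
with an independent $\varepsilon\sim F$. Let $\mathbb P^-$ be the distribution of $(y,-x_1,z)$. It obeys (2.1) with first slope $-\eta$.

Since $\nu$ has zero first moments, $x_1$ and $z$ are uncorrelated. The outer factor $\gamma$ gives $\operatorname{cov}(z)\succeq I$. Hence $\Sigma\succeq I$, and (S.8) follows from (S.11).

If $1\notin P$, then $\mathbb P^+_P=\mathbb P^-_P$ by construction. The same holds if $1\in P$ and $0\notin P$, because $G_1$ and $G_{-1}$ have the same marginal on every $A\in\mathcal A$. In the remaining case $P=\{0,1\}\cup S$ with $S\in\mathcal S$. Then
$$\mathsf H^2(\mathbb P^+_P,\mathbb P^-_P)=\mathsf H^2(\Pi_1,\Pi_{-1}),$$
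where $\Pi_s$ is the distribution of $(z_S,y)$ given $x_1=s$ under $\mathbb P^+$.

*Step 4: the Hellinger distance.* For a finite signed measure $\chi$ on $\mathbb R^{\mathcal I}$ and $b\in\mathbb R$, let $[\chi]_b$ be the image of $(\gamma*\chi)\otimes F$ under the map
$$(z,\varepsilon)\mapsto(z_S,\ b+\mathbf 1^Tz+\varepsilon).$$
Then
$$(1+\eta\|\nu\|)\,\Pi_s=[\gamma]_{s\eta}+\eta\,[\,|\nu|+s\nu\,]_{s\eta}.$$
Because $2\notin S$, the standard normal component of $z_2$ enters only the response. So for $\chi\ge0$, the measure $[\chi]_b$ is the image of $\mathcal N(b,1)$ under a positive kernel of mass $\|\chi\|$ that does not depend on $b$. Consequently,
$$\mathsf H^2([\chi]_b,[\chi]_0)\le\|\chi\|b^2/4,\qquad [\gamma]_\eta+[\gamma]_{-\eta}\ge[\gamma]_0 .$$
The second inequality uses $2e^{-\eta^2/2}\cosh(\eta u)\ge1$ for all $u$.

Put $\Pi_s'=[\gamma]_{s\eta}+\eta\,[\,|\nu|+s\nu\,]_0$. Adding a common positive measure does not increase $\mathsf H$. The first inequality and the triangle inequality therefore give
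$$\mathsf H^2(\Pi_1,\Pi_{-1})\le C\eta^3+C\,\mathsf H^2(\Pi_1',\Pi_{-1}').$$

Write $\|\chi\|_G^2=\int(d\chi/dG)^2\,dG$. This quantity does not increase when the same Markov kernel is applied to $\chi$ and $G$. Since $\Pi_1'+\Pi_{-1}'\ge[\gamma]_0$,
$$\mathsf H(\Pi_1',\Pi_{-1}')\le\|\Pi_1'-\Pi_{-1}'\|_{[\gamma]_0}.$$
The Fourier transform of $[\chi]_b$ at $(u',t)$ is $e^{\mathrm ibt}\mathcal FF(t)\mathcal F\gamma(u)\mathcal F\chi(u)$, where $u=t\mathbf 1+u'$. Hence (S.12) implies
$$\Pi_1'-\Pi_{-1}'=\Big\{[\gamma]_\eta-[\gamma]_{-\eta}-2\eta\,\partial_b[\gamma]_b\big|_{b=0}\Big\}+2\eta\,\mu*[\gamma]_0,$$
where the convolution acts on the response coordinate. We bound the two terms in the norm $\|\cdot\|_{[\gamma]_0}$.

By the normal kernel representation, the norm of the first term is at most the $L^2$ norm of $2e^{-\eta^2/2}\sinh(\eta u)-2\eta u$ under $u\sim\mathcal N(0,1)$. This is $O(\eta^3)$.

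For the second term, $\mu*[\gamma]_0$ and $[\gamma]_0$ are the images of $\mu*F$ and $F$ under one Markov kernel. Its norm is thus at most $2\eta\|\mu*F\|_F$. The measure $E(\xi\delta_{k\xi})*F$ has density $E(\xi\mid k\xi+\varepsilon=\cdot\,)$ with respect to $\mathcal L(k\xi+\varepsilon)$. By (S.7) and Jensen's inequality,
$$\|E(\xi\delta_{k\xi})*F\|_F^2\le B\,E\{E(\xi\mid k\xi+\varepsilon)^2\}\le Bv .$$
Hence $\|\mu*F\|_F^2\le CB/v$. Combining these bounds and summing over the patterns proves (S.9). ∎

### S.5 Proofs of Theorems 1 and 4 and Corollary 1

*Upper bounds in Theorem 1.* In case (i), use the boundedness of $\mathcal B$. Case (ii) is Theorem 2. Case (iii) follows from Theorem 3, because $w_{F'}\le w_F$ implies $r_n(F')\le r_n(F)$.

*Reduction to two points.* Under A1, the squared Hellinger distance between the distributions of one observed record under two models $\mathbb P$ and $\mathbb P'$ is
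$$\sum_{P\in\mathcal P}\int p_P\Big(\sqrt{d\mathbb P_P}-\sqrt{d\mathbb P'_P}\Big)^2\le\sum_{P\in\mathcal P}\mathsf H^2(\mathbb P_P,\mathbb P'_P).$$
If the right side is at most $1/(4n)$, the two distributions of the sample assign probabilities differing by at most $1/2$ to any event. Every estimator then has risk at least one quarter of the distance between the two slope vectors, under one of the two models.

*Case (i).* Start with $x\sim\mathcal N(0,2I)$, $\beta^*=(1/2,\dots,1/2)^T$ and $\varepsilon\sim\mathcal N(0,1/2)$. Slightly change the covariance of an unobservable pair, keeping $W$ centred normal. The new distribution satisfies (2.1) and remains in the class, and all its pattern marginals are unchanged. Its slope $\Sigma^{-1}\operatorname{cov}(x,y)$ is different, because no coordinate of $\beta^*$ is zero.

*The root-$n$ lower bound.* For any design, take $x\sim\mathcal N(0,I)$ and $\varepsilon\sim\mathcal N(0,1)$, and compare the slopes $0$ and $cn^{-1/2}e_1$. This error distribution belongs to every tail class. The reduction above gives $\mathcal R_n(F)\ge cn^{-1/2}$, which completes case (ii).

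*Case (iii).* Under A2(a) put $K=K_n$. Under A2(b) put $K=\max(1,c_1\log n)$, with $c_1\le1$ so small that $e^{CK}\le e^Cn^{1/3}$ in (S.8). In both cases $w(K)\asymp w(K_n)$.

Suppose that Lemma 3 applies to some error distribution and some $\xi$ with $v\le w(K)$. Take $\eta=c_2(v/n)^{1/2}$ with $c_2\le1$ small.

- Under A2(a), $\eta\le c_2K^{1-q}$. Since $n\le K^{2q}$, also $\eta\le c_2n^{-3/8}$.
- Under A2(b), $\eta\le c_2Kn^{-1/2}\le Cc_2n^{-3/8}$.

In each case the relevant bound in (S.8) is at most a constant depending on $d$ and $q$. Thus A2 holds for $M\ge M_0$, by Jensen's inequality in version (b). The right side of (S.9) is at most $C(c_2^3+Bc_2^2)/n$, which is below $1/(4n)$ for small $c_2$. With this error distribution fixed, the minimax risk is therefore at least
$$c\,(v/n)^{1/2}, \tag{S.13}$$
where $c$ depends only on $d$, $q$ and $B$.

It remains to choose the error distribution and $\xi$. If $E\min(\varepsilon^2,K^2)\le1$, the root-$n$ lower bound already suffices. Otherwise let $\xi$ be distributed as $\min(|\varepsilon|,K)$ times an independent random sign, so that $v=w(K)$. Put
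$$H=\frac1N\sum_{k=1}^N\mathcal L(k\xi),\qquad \vartheta=\frac1{4N^2},\qquad F'=(1-\vartheta)\sum_{m\ge0}\vartheta^mH^{*m}.$$
Then $H*F'\le F'/\vartheta$. Since $\xi$ is symmetric, (S.7) holds for $F'$ with $B=4N^3$. Also $F'(\{0\})\ge3/4$, so A3 holds.

For i.i.d. symmetric variables $X_1,\dots,X_m$, truncating each at $L$ shows that
$$E\min\{(X_1+\dots+X_m)^2,L^2\}\le mE\{X_1^2\mathbf 1(|X_1|\le L)\}+mL^2\Pr(|X_1|>L)=mE\min(X_1^2,L^2).$$
Consequently, for every $L\ge1$,
$$\int\min(u^2,L^2)\,F'(du)\le\frac{\vartheta N^2}{1-\vartheta}\,E\min(\xi^2,L^2)\le w(L).$$
Thus $w_{F'}\le w_F$, and (S.13) gives $\mathcal R_n(F)\ge c\,r_n(F)$. This proves Theorem 1. ∎

*Proof of Theorem 4.* Here constants may depend on $F$. Keep $K$ as above, and let $\xi=\varepsilon'\mathbf 1(|\varepsilon'|\le K)$ with $\varepsilon'\sim F$ independent of $\varepsilon$.

The bounds on $f$ give $\mathcal L(k\xi)\le\delta_0+CF$ for $|k|\le N$. They also give $f*f\le Cf$, because in $\int f(u)f(y-u)\,du$ one of $|u|$ and $|y-u|$ is at least $|y|/2$. Hence (S.7) holds for $F$ itself, with $B$ independent of $K$.

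Finally, $v\ge c$ and
$$K^2\Pr(|\varepsilon|>K)\le CK^{2-\alpha}\le C\int_{K/2}^Ku^2f(u)\,du\le Cv .$$
So $c\,w(K)\le v\le w(K)$, and (S.13) proves the theorem. ∎

*Proof of Corollary 1.* We have $K_n\to\infty$, and $w$ is bounded exactly when $F$ has finite variance. This proves the first claim. For tails of order $K^{-\alpha}$, the function $w(K)$ is of order $K^{2-\alpha}$, $\log K$ or $1$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Substitution in (2.2) gives the table. ∎
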